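\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,cite}
\usepackage{algorithmic,algorithm}
\usepackage[margin=1.2in]{geometry}
\newcommand{\R}{{\mathbb R}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A One-Pivot Proof of Gutman's\\ Representation Reduction Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
We derive Gutman's $O(m^2)$ Carath\'eodory update, the theorem behind his enhanced basic procedures for the projection and rescaling algorithm, from a single matrix factorization. We also show that his $O(m^3n^2)$ bound for the basic procedure can be reached, and lowered to $O(m^2n^2)$, without that theorem.
\end{abstract}

\section{Introduction}

Let $L\subseteq\R^n$ be a subspace of dimension $m\geq1$ with orthogonal projection matrix $P$. The algorithm of Pe\~na and Soheili \cite{PenaS17}, which builds on work of Chubanov \cite{Chubanov15}, addresses the problem
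\[
\text{find a point of } L\cap\R^n_{++}
\]
by alternating two steps.
\begin{enumerate}
\item \textit{Basic procedure}: compute $x$ in the standard simplex $\Delta_{n-1}\subseteq\R^n$ with
\begin{equation}\label{eq.stop}
Px>0\qquad\text{or}\qquad \|(Px)_+\|\leq\frac{\|x\|_\infty}{3\sqrt n},
\end{equation}
where $\|\cdot\|$ is the Euclidean norm and $(\cdot)_+$ is the positive part.
\item \textit{Rescaling}: unless $Px>0$, stretch $L$ along a coordinate in which $x$ is largest.
\end{enumerate}
Gutman \cite{Gutman18} lowered the operation bound for three basic procedures from $O(mn^4)$ to $O(m^3n^2)$ by keeping at most $m+1$ nonzero entries in each iterate. His main theorem \cite[Theorem 1]{Gutman18} says that an affinely independent convex representation, together with an associated pseudoinverse, can absorb a new point in $O(m^2)$ operations.

The proof in \cite{Gutman18} treats three outcomes separately: the new point is appended, discarded, or exchanged for an old point. Appending uses a block formula, due to Greville \cite{Greville60}, which is checked by multiplication. Exchanging uses a second update rule and a proof of independence by contradiction. Our proof has only the exchange. If the new column is not in the span of the old ones, we first adjoin its orthogonal residual with weight zero, and then exchange the residual away. The new matrix is therefore always a product $ME$ with $E$ invertible, and its independence, its pseudoinverse and the new weights are all read off from this product.

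The ingredients are classical. The ratio test and the matrix $E$ come from the revised simplex method \cite{DantzigO54,Bertsimas97}. Pseudoinverses are computed by orthogonalization in \cite{RustBS66}, and \cite{UdwadiaK97} gives a short proof of Greville's formula alone. Incremental Carath\'eodory reduction appears in Beck and Shtern \cite{BeckS17}, who maintain a row echelon form. Muramatsu et al.\ \cite{Muramatsu18} maintain an ordinary inverse once $m+1$ independent columns are available. The closest argument we know is that of Wirth, Besan\c{c}on and Pokutta \cite[Section 4]{WirthBP24}, who already use artificial columns and a single pivot in which the new point always enters. They keep their artificial columns in an $(m+2)\times(m+2)$ matrix, which requires an extra coordinate, three invariants and a repair step, and they do not compute the pseudoinverse. We need at most one artificial column. It leaves at once, so there is nothing to maintain, and its orthogonality is what delivers the pseudoinverse.

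Section 2 contains the proof of the theorem and is complete in itself. Section 3 derives the operation bounds for the three basic procedures and shows that one reduction, made at the end, is enough. Section 4 carries this observation over to symmetric cones.

\section{Representation Reduction by One Pivot}

We keep the notation of \cite{Gutman18}. For $A\in\R^{m\times n}$, let $\tilde A$ be $A$ with a row of ones placed on top. For an ordered index set $B$, let $A_B$ and $x_B$ list the corresponding columns of $A$ and entries of $x$. The columns of $A_B$ are affinely independent exactly when $\tilde A_B$ has full column rank. We count exact arithmetic operations and comparisons, and $x$ is updated in place.

The pseudoinverse of a matrix $M$ of full column rank is $M^\dagger=(M^TM)^{-1}M^T$. If $r\neq0$ is orthogonal to the columns of $M$, and $E$ is invertible, this definition gives
\begin{equation}\label{eq.rules}
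\begin{bmatrix}M&r\end{bmatrix}^\dagger=\begin{bmatrix}M^\dagger\\ r^T/\|r\|^2\end{bmatrix},
\qquad (ME)^\dagger=E^{-1}M^\dagger,
\end{equation}
because the two Gram matrices are $\mathrm{diag}(M^TM,\|r\|^2)$ and $E^T(M^TM)E$.

Gutman's theorem is the case $z=Ax$ of the following statement.

\begin{theorem}\label{thm.main}
Let $A_B$ have affinely independent columns, and let $\tilde A_B^\dagger$ be given. Let $j\notin B$, $B'=[B\ \,j]$, $x\in\Delta_{n-1}$ and $z=A_Bx_B+A_jx_j$. In $O(m^2)$ operations one can compute an ordered set $B^+\subseteq B'$, the matrix $\tilde A_{B^+}^\dagger$ and a point $x^+\in\Delta_{n-1}$ such that $A_{B^+}$ has affinely independent columns and $z=A_{B^+}x^+_{B^+}$. The point $x^+$ vanishes on $B'\setminus B^+$ and agrees with $x$ outside $B'$.
\end{theorem}

\begin{proof}
Put $M=\tilde A_B$, $w=x_B$ and $a=\tilde A_j$. The residual $r=a-MM^\dagger a$ is orthogonal to the columns of $M$. If $r\neq0$, append $r$ to $M$ and $0$ to $w$, and update $M^\dagger$ by \eqref{eq.rules}. In any case we now have $a=Mu$ with $u=M^\dagger a$.

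If $r$ was appended, let $p$ be its position, so that $u_p=1$ and $w_p=0$. Otherwise the first row of $a=Mu$ reads $\sum_iu_i=1$, so we may let $p$ minimize $w_i/u_i$ over $\{i:u_i>0\}$. With $\theta=w_p/u_p\geq0$, the vector $w-\theta u$ is nonnegative and its $p$-th entry is zero.

Let $E=I+(u-e_p)e_p^T$, the identity with column $p$ replaced by $u$. Then $ME$ is $M$ with column $p$ replaced by $a$. That is,
\[
ME=\tilde A_{B^+},
\]
where $B^+$ is $B$ with $j$ written in position $p$. Since $\det E=u_p>0$, this matrix has full column rank, and \eqref{eq.rules} gives
\begin{equation}\label{eq.update}
\tilde A_{B^+}^\dagger=E^{-1}M^\dagger=M^\dagger-\frac{1}{u_p}(u-e_p)\,e_p^TM^\dagger .
\end{equation}
Set
\begin{equation}\label{eq.weights}
x^+_{B^+}=(w-\theta u)+(\theta+x_j)e_p\geq0,
\end{equation}
and define the other entries of $x^+$ as in the statement. As $E$ fixes $w-\theta u$ and sends $e_p$ to $u$,
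\[
\tilde A_{B^+}x^+_{B^+}=M(w+x_ju)=\tilde A_Bx_B+\tilde A_jx_j .
\]
The first row says that the total weight is unchanged, so $x^+\in\Delta_{n-1}$. The other rows say that $A_{B^+}x^+_{B^+}=z$. The work consists of a ratio test, at most three matrix--vector products and one rank-one update, in dimensions at most $m+1$. This is $O(m^2)$.
\end{proof}

Written as a procedure, the proof reads as follows.

\begin{algorithm}[H]
\caption{One-Pivot Reduction}\label{alg.pivot}
\begin{algorithmic}[1]
\STATE Set $M^\dagger=\tilde A_B^\dagger$, $w=x_B$, $u=M^\dagger\tilde A_j$ and $r=\tilde A_j-\tilde A_Bu$.
\STATE If $r\neq0$, append $r^T/\|r\|^2$ to $M^\dagger$, $1$ to $u$ and $0$ to $w$, and set $p=|B|+1$. Otherwise take $p\in\argmin_{i:u_i>0}w_i/u_i$.
\STATE Write $j$ in position $p$ of $B$, give the displaced index (if any) weight zero, and apply \eqref{eq.update} and \eqref{eq.weights} with $\theta=w_p/u_p$.
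\end{algorithmic}
\end{algorithm}

A sweep through the columns gives the familiar algorithmic form of Carath\'eodory's theorem.

\begin{corollary}\label{cor.sweep}
Given $x\in\Delta_{n-1}$, one can compute in $O(m^2n)$ operations a point $\hat x\in\Delta_{n-1}$ with $A\hat x=Ax$ and at most $m+1$ nonzero entries.
\end{corollary}

\begin{proof}
Start from $B=[1]$ and $\tilde A_B^\dagger=\tilde A_1^T/\|\tilde A_1\|^2$, and apply Theorem \ref{thm.main} for $j=2,\dots,n$. Each call preserves $Ax$, and an index that leaves $B$ has weight zero from then on.
\end{proof}

\section{Basic Procedures with Eager or Deferred Reduction}

As in \cite{Gutman18}, we are given $Q\in\R^{n\times m}$ with orthonormal columns and $P=QQ^T$. We take $A=Q^T$ and call its columns $q_i$. Then $\|q_i\|\leq1$, and $z=Q^Tx$ satisfies $\|z\|=\|Px\|$ and $\langle q_i,z\rangle=(Px)_i$. A reduction changes neither $z$ nor $Px$. Put
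\[
T=9(m+1)^2n .
\]

The scheme below has two versions. The \emph{eager} version is Gutman's limited support scheme, with Algorithm \ref{alg.pivot} as its reduction. The \emph{deferred} version reduces only once. The perceptron rule is $\theta_t=1/(t+1)$, and the von Neumann rule chooses $\theta_t\in[0,1]$ to minimize $\|Px_{t+1}\|$.

\begin{algorithm}[H]
\caption{Perceptron and von Neumann Schemes with Reduction}\label{alg.basic}
\begin{algorithmic}
\STATE $x_0=e_1$, $B=[1]$
\FOR{$t=0,\dots,T-1$}
\STATE If $x_t$ satisfies \eqref{eq.stop}, return $x_t$.
\STATE Take $j\in\argmin_i(Px_t)_i$ and set $x_{t+1}=(1-\theta_t)x_t+\theta_te_j$.
\STATE \emph{Eager version:} if $j\notin B$, update $x_{t+1}$, $B$ and $\tilde A_B^\dagger$ by Algorithm \ref{alg.pivot}.
\ENDFOR
\STATE \emph{Deferred version:} reduce $x_T$ by Corollary \ref{cor.sweep}.
\STATE Return $x_T$.
\end{algorithmic}
\end{algorithm}

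\begin{proposition}\label{prop.basic}
Under either step rule, Algorithm \ref{alg.basic} has the following properties.
\begin{enumerate}
\item Each $z_t=Q^Tx_t$ satisfies $t\|z_t\|^2\leq1$.
\item The output satisfies \eqref{eq.stop}.
\item The eager version takes $O(m^3n^2)$ operations, and the deferred version takes $O(m^2n^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. We use the standard perceptron estimate (see \cite{PenaS17}). If $s\geq0$, $s\|z\|^2\leq1$, $\|q\|\leq1$ and $\langle q,z\rangle\leq0$, then
\begin{equation}\label{eq.step}
\left\|\frac{sz+q}{s+1}\right\|^2\leq\frac{s^2\|z\|^2+1}{(s+1)^2}\leq\frac1{s+1}.
\end{equation}
Whenever a step is taken, $\langle q_j,z_t\rangle\leq0$. Induction with $s=t$ proves the claim for the perceptron rule, and exact line search does at least as well at each step.

2. As in \cite{Gutman18}, $x_T$ has at most $m+1$ nonzero entries, so $\|x_T\|_\infty\geq1/(m+1)$. Hence $\|Px_T\|\leq T^{-1/2}\leq\|x_T\|_\infty/(3\sqrt n)$.

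3. Form $P$ in $O(mn^2)$ operations. Since $Px_{t+1}=(1-\theta_t)Px_t+\theta_tPe_j$, a step costs $O(n)$, including the line search and the stopping test. All steps together cost $O(m^2n^2)$. The reductions add $O(m^2n)$ in the deferred version. In the eager version they add $O(Tm^2)=O(m^4n)$, which is $O(m^3n^2)$ because $m\leq n$.
\end{proof}

The deferred bound does not depend on Section 2, since the textbook proof of Carath\'eodory's theorem is fast enough to replace Corollary \ref{cor.sweep}. While $x$ has more than $m+1$ positive entries, use Gaussian elimination to find $d\neq0$, supported on $m+2$ of them, with $\tilde Ad=0$. The entries of $d$ sum to zero, so we can move $x$ along $d$ until an entry first vanishes. There are fewer than $n$ rounds, each of cost $O(m^3)$, and $m^3n\leq m^2n^2$.

Storing $P$ takes $O(n^2)$ space. If $Pe_j=Qq_j$ is instead computed when needed, both versions take $O(m^3n^2)$ operations and $O(mn)$ space.\footnote{The statements of Propositions 1 and 2 in \cite{Gutman18} display $O(m^4n)$. The bound announced in that paper's introduction and derived in its proof is $O(m^3n^2)$, and we compare with the latter.}

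\subsection{Away Steps}

The third scheme, from \cite{PenaS17}, also picks an index $k$ maximizing $\langle q_k,z_t\rangle$ over the support of $x_t$. If
\[
\|z_t\|^2-\langle q_j,z_t\rangle>\langle q_k,z_t\rangle-\|z_t\|^2,
\]
it takes a von Neumann step. Otherwise it takes an \emph{away step} $x_{t+1}=x_t+\theta(x_t-e_k)$, with exact line search over $0\leq\theta\leq(x_t)_k/(1-(x_t)_k)$. An away step that reaches the upper limit is a \emph{drop step}, and it removes $k$ from the support. We run Algorithm \ref{alg.basic} with this rule, without counting drop steps toward the limit $T$. No eager reduction is made after an away step.

\begin{proposition}\label{prop.away}
With away steps, Algorithm \ref{alg.basic} has the following properties.
\begin{enumerate}
\item After $s$ steps other than drop steps, the current $z$ satisfies $s\|z\|^2\leq1$.
\item The output satisfies \eqref{eq.stop}.
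\item The eager version takes $O(m^3n^2)$ operations, and the deferred version takes $O(m^2n^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
At an away step we have $z\neq0$, since \eqref{eq.stop} fails, and $\langle q_k,z\rangle\geq2\|z\|^2$. In particular $z\neq q_k$, so the upper limit on $\theta$ is finite. The step moves $z$ toward $q=2z-q_k$, and
\[
\langle q,z\rangle\leq0,\qquad \|q\|^2=\|q_k\|^2-4\bigl(\langle q_k,z\rangle-\|z\|^2\bigr)\leq1 .
\]
Unless it is a drop step, convexity shows that it minimizes the norm over all $\theta\geq0$, so \eqref{eq.step} applies. A drop step does not increase $\|z\|$. Parts 1 and 2 now follow as in Proposition \ref{prop.basic}.

For part 3 it remains to count the drop steps, each of which costs $O(n)$ with $P$ stored. In the deferred version the support starts with one index and every other step adds at most one, so there are at most $T$ drop steps. In the eager version the support has size at most $m+1$, so at most $m$ drop steps occur in a row and at most $mT$ occur in all.
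\end{proof}

Proposition 2 of \cite{Gutman18} states part 1, and hence the iteration bound $T$, with drop steps included in the count, referring to \cite{PenaS17}. We neither prove nor need that form.

\section{Extensions}

Gutman \cite[Section 4]{Gutman18} raises the question of extending the enhancement to semidefinite and other symmetric cones. Deferring the reduction gives such an extension. Let $\Omega$ be the interior of the cone of squares in a Euclidean Jordan algebra of rank $\rho$, with the trace inner product. Write the projection onto an $m$-dimensional subspace as $P=QQ^T$, as before. The basic procedure of \cite[Section 4]{PenaS17} seeks a nonzero $x\in\bar\Omega$ with $Px\in\Omega$ or $\|(Px)_+\|\leq\lambda_{\max}(x)/(4\rho)$, where $(\cdot)_+$ is now the projection onto $\bar\Omega$.

Start at a primitive idempotent. If $Px_t\notin\Omega$, the spectral decomposition of $Px_t$ supplies a primitive idempotent $c$ with $\langle c,Px_t\rangle\leq0$. It has norm one and trace one, and we use it in place of $e_j$. By \eqref{eq.step}, $t\|Px_t\|^2\leq1$. After $16\rho^2(m+1)^2$ steps, take the spectral decomposition $x_t=\sum_i\lambda_ic_i$, and apply Corollary \ref{cor.sweep} to $\lambda\in\Delta_{\rho-1}$ and the columns $Q^Tc_i$. The new weights $\hat\lambda_i$ are the eigenvalues of $\hat x=\sum_i\hat\lambda_ic_i$, so
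\[
\|P\hat x\|=\|Px_t\|\leq\frac{1}{4\rho(m+1)}\leq\frac{\lambda_{\max}(\hat x)}{4\rho}.
\]
Thus $O(m^2\rho^2)$ perceptron or von Neumann steps and one reduction suffice. This improves on the $O(\rho^4)$ steps given for these schemes in \cite{PenaS17} when $m\ll\rho$. A different, oracle-based rescaling algorithm with bounded support for semidefinite and second-order cones is given in \cite{Muramatsu18}.

\end{document}
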